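# How Wide Must Set2Graph Be to Tell Two Clusters Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Set2Graph model attaches a vector in $\mathbb R^{d_1}$ to each element of a set and predicts each edge from two such vectors. These models are universal, and in their main application, clustering, a very small width $d_1$ works in practice. We determine the width needed for a basic clustering task: finding the well-separated connected components of $n$ points in $\mathbb R^d$.

When edges are predicted from distances or inner products, the optimal width is $1$ on the line, exactly $3$ in the plane, and $\Theta(n)$ in every fixed dimension $d\ge3$. With an arbitrary edge network of normalized Lipschitz constant $\kappa$, dimension $d\geq 3$ requires $d_1\log\kappa=\Omega(\sqrt n)$, and width $O(\sqrt n)$ is attainable with polynomial $\kappa$. The lower bounds hold for every continuous equivariant encoder and come from the need to distinguish just two clusters.

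## 1 Introduction

This paper is about learning to partition a set of points $x_1,\dots,x_n\in\mathbb R^d$. Serviansky et al. [1] treat this as a set-to-graph problem, in which two points are joined when they belong to the same cluster. Their model $\psi\circ\beta\circ\phi$ has entries

$$F(X)_{ij}=m\big(\phi(X)_i,\phi(X)_j\big). \tag{1}$$

Here $\phi$ is a permutation equivariant network that gives each point a *label* in $\mathbb R^{d_1}$, and $m$ is a multilayer perceptron (MLP). They prove that this model is universal.

Their proofs and their experiments use very different widths. The general proof stores a list of invariant polynomials in every label. A second proof, through the singular value decomposition (SVD) and under extra assumptions, uses $d_1=3n$. The clustering experiment uses $d_1=5$. Since a partition can be described by one number per point, one might expect large widths to be needed only for contrived targets.

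This raises the question: *can a model of bounded width cluster sets of every size?* The answer depends on the dimension of the points. In this paper we: (i) show that width $3$ suffices in the plane; (ii) prove polynomial lower bounds in $\mathbb R^3$; and (iii) construct models that match them, up to a constant or a logarithmic factor. For fixed $d$, a fixed gap between clusters and large $n$, the optimal widths are as follows.

| Edge function $m$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Distance threshold, or any bilinear function | $1$ | $3$ | $\Theta(n)$ |
| Arbitrary, with polynomial Lipschitz constant | $1$ | $\le3$ | $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$ |

The obstruction is topological. In space, two connected clusters can trade places in so many independent ways that no short list of continuous measurements always distinguishes them.

## 2 Previous work

**Width of set models.** The pooled dimension of a universal DeepSets model must be at least $n$ for $d=1$ [3] and at least $d(n-1)$ in general [4], while $2nd+1$ suffices [5]. These lower bounds are the closest to ours, and they also use Borsuk–Ulam arguments. They rely on the additive form of the encoder and on specially built targets. We allow any continuous equivariant encoder and fix one standard target. We know of no earlier lower bound growing with $n$ for this task.

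**Clustering by embedding.** Many methods group points by comparing learned labels [6, 7]. Newell et al. [6] argue that the label dimension matters little, because a large network can project to a lower dimension. Theorem 1 shows that this fails for equivariant networks on point clouds. Known obstructions concern translation equivariance [8] or the embedding of one complicated graph [9]. In our problem, each output graph taken alone embeds in the line.

**Other related methods.** Spheres of functions with connected positive support underlie the graph parameter $\lambda$ of van der Holst, Laurent and Schrijver [10]. Kaluža and Tancer [11] obtain $\lambda\ge q^2$ on graphs with about $q^3$ edges. Our Lemma 2 is a nonlinear relative, with supports of size linear in the dimension.

We borrow a cycle-space argument from Timár [12], the constraint method of Blagojević, Frick and Ziegler [14], and the divisible sandpile of Levine and Peres [15]. The square-root construction adapts quorum systems [18], which have a topological counterpart in [19].

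Lemma 5, which bounds the index of a sign complex [16], is not ours. To our recollection, its Morse-theoretic proof is due to Frick, Hosseini, Myzelev, Narnapatti and Vasileuski, in work on triangulations of projective space; see also [17]. We include a full proof.

## 3 Learning clusterings from sets

**The task.** Call a finite multiset in $\mathbb R^d$ *connected* if joining its points at distance at most $1$ gives a connected graph. Fix a gap $\gamma\ge5$. Let $K\subset[0,n]^{n\times d}$ consist of the matrices whose rows can be partitioned into connected *clusters* at mutual distance at least $\gamma$. As in [1], rows may repeat.

The set $K$ is compact and permutation invariant. The partition is unique and locally constant on $K$. Let $G(X)_{ij}$ be $1$ if $i,j$ share a cluster and $0$ otherwise. Then $G$ is continuous and equivariant, so the universality theorem of [1] applies to it.

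**Our goal** is to find the smallest $d_1$ for which a model (1) *solves* the task. This means that for all $X\in K$ and $i\ne j$, we have $F(X)_{ij}>0$ exactly when $G(X)_{ij}=1$.

**$\phi$ component.** We allow any continuous equivariant map $\phi:K\to\mathbb R^{n\times d_1}$. Such maps can be approximated uniformly by DeepSets [2]. Our constructions have a positive margin, so they still solve the task after this approximation.

Both requirements on $\phi$ matter. Without equivariance, the least index in a cluster is a one-dimensional label. Without continuity, the clusters can be numbered in lexicographic order.

**$\psi$ component.** We consider two classes of edge functions.

- A model is *bilinear* if $m(a,b)=a^TWb+g_1(a)+g_2(b)$ for some matrix $W$ and functions $g_1,g_2$. This includes thresholded inner products and the distance threshold $\theta-\|a-b\|^2$.
- A model is *$\kappa$-conditioned*, for $\kappa\ge2$, if its labels lie in $[-1,1]^{d_1}$, the function $m$ is $\kappa$-Lipschitz on $[-1,1]^{2d_1}$ in the $\ell_\infty$ norm, and $|F(X)_{ij}|\ge1$ for all $X\in K$ and $i\neq j$. Otherwise $m$ is arbitrary.

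**Pairs of clusters.** A *pair* is an ordered pair $(A,B)$ of connected multisets, each of $p$ points, at distance at least $\gamma$. Multisets carry the topology of $(\mathbb R^d)^p/S_p$. A map $f$ on pairs is *odd* if $f(B,A)=-f(A,B)$.

Suppose that $4p\le n$, $2\gamma\le n$ and $A,B\subset[0,n/2]^d$. Form an input in $K$ by listing every point of $A$ and $B$ twice and padding with copies of $(n,\dots,n)$. For a continuous vector-valued function $h$ on labels, put

$$f_h(A,B)=\operatorname*{avg}_{i\in A}h(\phi_i)-\operatorname*{avg}_{i\in B}h(\phi_i). \tag{2}$$

By equivariance, $f_h$ is well defined, continuous and odd. Equal rows receive equal labels. Since every point has a twin, a model solving the task therefore also satisfies $m(\phi_i,\phi_i)>0$ on $A$ and $B$.

**Lemma 1.** *If a bilinear model solves the task, then $f_{\mathrm{id}}$ has no zero.*

*Proof.* Add the averages of $m$ over $A\times A$ and $B\times B$, and subtract its averages over $A\times B$ and $B\times A$. The result is positive, and it equals $f_{\mathrm{id}}^TWf_{\mathrm{id}}$. ∎

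## 4 Width of set-to-graph clustering models

Throughout, $c,C>0$ are suitable absolute constants, $\gamma\ge5$ and $n\ge C\gamma$.

**Theorem 1.** *The least width $w$ of a bilinear model solving the task satisfies*

$$w=1\quad(d=1),\qquad w=3\quad(d=2),\qquad c\,n/\gamma\le w\le O_d(n/\gamma)\quad(d\ge3).$$

*The upper bounds are attained by distance thresholds.*

**Theorem 2.** *Let $d\ge3$. Every $\kappa$-conditioned model solving the task satisfies*

$$d_1\ln\kappa\ge c\sqrt{n/\gamma}.$$

*There is such a model with $d_1=O_d(\sqrt{n/\gamma})$ and $\kappa=n^{O_d(1)}$.*

The main tool for both lower bounds is a Borsuk–Ulam theorem for pairs of clusters.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. For every power of two $s\ge2$, there is a compact family $\mathcal F$ of pairs in $[0,C_0\gamma s]^3$, with $p\le C_0\gamma s$ points per cluster, such that $\mathcal F$ is closed under swapping and every continuous odd map $\mathcal F\to\mathbb R^s$ has a zero.*

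We first treat the plane, where the swapping argument appears in a simple form.

### 4.1 A simple proof for the line and the plane

Let $\xi(A)$ be the largest first coordinate of a point of $A$. On the line, $\xi$ already distinguishes the clusters.

**Width two is not enough in the plane.** Use a complex coordinate centered at $(\gamma,\gamma)$, and let $p$ be the least even integer above $2\pi\gamma$. For an angle $\theta$, start with all points of $A$ at $\gamma e^{i\theta}$ and all points of $B$ at $-\gamma e^{i\theta}$. Move $B$ straight to the center. Then spread $A$ around the circle, placing its points at $\gamma e^{i(\theta+2\pi tj/p)}$, $0\le j<p$, as $t$ goes from $0$ to $1$.

If $d_1\le2$, Lemma 1 turns this motion into a homotopy of loops $\theta\mapsto f_{\mathrm{id}}$ in $\mathbb R^2\setminus\{0\}$. The initial loop changes sign under $\theta\mapsto\theta+\pi$, so its winding number is odd. The final loop has period $\pi$, so its winding number is even. This is a contradiction.

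**Width three is enough.** For a bounded connected open set $U$, let $\widehat U$ be the complement of the unbounded component of $\mathbb R^2\setminus U$. This is a simply connected domain, hence contractible, and it increases with $U$. Write $N_r(A)$ for the open $r$-neighborhood of $A$.

We first choose a point $\zeta(A)\in\widehat{N_{3/2}(A)}$ continuously in $A$. Cover the connected finite subsets of $[0,n]^2$ by finitely many open Hausdorff balls of radius $1/2$, centered at connected sets $A_\alpha$. A partition of unity maps this space to the nerve of the cover. For a simplex $\sigma$ of the nerve, $U_\sigma=\bigcup_{\alpha\in\sigma}N_1(A_\alpha)$ is connected. The sets $\widehat{U_\sigma}$ are contractible and increase with $\sigma$. Induction over skeleta therefore gives a map from the nerve to the plane that sends each $\sigma$ into $\widehat{U_\sigma}$. The composite is the required $\zeta$.

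Every $z$ with $\|z-\zeta(A)\|<1/2$ lies in $\widehat{N_2(A)}$. Indeed, if the segment from $\zeta(A)$ to $z$ meets $N_{3/2}(A)$, then $z\in N_2(A)$. Otherwise the segment stays in a bounded component of the complement of $N_{3/2}(A)$.

Give all points of a cluster $A$ the label $(\zeta(A),\xi(A))$. We claim that different clusters $A,B$ have labels at distance at least $1$.

Suppose that $\|\zeta(A)-\zeta(B)\|<1$. Then $U=N_2(A)$ and $U'=N_2(B)$ are disjoint, but $\widehat U$ meets $\widehat{U'}$. If $U'\not\subset\widehat U$, then $U'$ misses $\widehat U$. The connected set $\widehat U$ then lies in one component of $\mathbb R^2\setminus U'$, and this component is bounded, so $U\subset\widehat{U'}$. We may thus assume $U'\subset\widehat U$.

The ray going right from a rightmost point of $B$ must meet $U$. It does so only after a distance greater than $\gamma-2\ge3$. Hence $\xi(A)>\xi(B)+1$, proving the claim.

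The edge function $1-2\|a-b\|^2$ now solves the task. After rescaling the labels, this model is $O(n^2)$-conditioned. ∎

### 4.2 Swapping two clusters in space

The proof of Theorem 3 has three parts: (i) constructing two disjoint connected weighted graphs that depend on a point of a sphere; (ii) placing continuously moving points on them; and (iii) spreading these points until they form connected clusters. The last two parts are needed because weights can fade in and out, whereas the input has a fixed number of points. The three lemmas are proved in the supplementary material.

**Connected weights.** For a graph $\Gamma$ and a vertex set $S$, write $\Gamma[S]$ for the induced subgraph, viewed as a topological space. A function $\omega:V(\Gamma)\to[0,1]$ is a *connected weight* if $\Gamma[\{\omega\ge\tau\}]$ is nonempty and connected for every $\tau\in(0,1]$. Its *core* is $\Gamma[\{\omega\ge1/2\}]$, and its *body* is $\Gamma[\{\omega>0\}]$.

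**Lemma 2.** *For each $N\ge1$ there are a finite graph $\Gamma$ and a continuous family of connected weights $\omega^u$, $u\in S^N$, such that:*

1. *$\Gamma$ has maximum degree at most $8$ and is drawn in $[0,O(\gamma N)]^3$ with straight edges of length at most $1$;*
2. *every body has at most $D=O(\gamma N)$ vertices;*
3. *the drawn bodies of $\omega^u$ and $\omega^{-u}$ are at distance at least $\gamma$.*

**Placing points.** Take $N=2s-1$. Let $H$ be the elementary abelian group of order $s$, and let $\chi:H\to\{\pm1\}$ be a nontrivial character. Define

$$Y=\big\{(u,(z_a)_{a\in H}) : u\in S^N,\ z_a\text{ lies in the core of }\omega^{\chi(a)u}\text{ for all }a\big\}.$$

This is a closed subset of $S^N\times\Gamma^H$, hence compact. The group acts on it by $g\cdot(u,(z_a)_a)=(\chi(g)u,(z_{a+g})_a)$.

**Lemma 3.** *Every continuous map $f:Y\to\mathbb R^s$ satisfying $f(gy)=\chi(g)f(y)$ has a zero.*

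**Spreading points.**

**Lemma 4.** *Let $\Gamma$ be as in Lemma 2, and let $y$ range over a compact space. Let $\omega^y$ be a continuous family of connected weights whose bodies have at most $D$ vertices. Let $P(y)$ be a continuous family of multisets of $p\ge9D$ points in their cores. Then there is a continuous family $Q(y)$ of multisets of $p$ points in their bodies whose drawings are connected. Moreover, $Q(y)$ depends only on $(\omega^y,P(y))$.*

*Proof of Theorem 3.* For $y=(u,(z_a))\in Y$, let $P(y)$ consist of the points $z_a$ with $\chi(a)=1$, each repeated $\lceil18D/s\rceil$ times. Its size satisfies $9D\le p\le 9D+s=O(\gamma s)$. Apply Lemma 4 with the weight $\omega^u$, and let $A(y)$ be the drawing of $Q(y)$.

If $\chi(g)=1$, then $g$ changes neither $u$ nor $P(y)$, so $A(gy)=A(y)$. Hence $B(y)=A(gy)$ is the same multiset for all $g$ with $\chi(g)=-1$. It lies in the drawn body of $\omega^{-u}$, so $(A(y),B(y))$ is a pair.

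Let $\mathcal F$ be the family of these pairs. Elements with $\chi(g)=-1$ swap the two clusters. A continuous odd map $\mathcal F\to\mathbb R^s$ therefore pulls back to a map as in Lemma 3, and has a zero. ∎

### 4.3 The lower bounds

Let $s$ be the largest power of two with $4C_0\gamma s\le n$. Then $s\ge n/(8C_0\gamma)$, and the pairs in $\mathcal F$ give inputs in $K$ for every $d\ge3$.

**Bilinear models.** By Lemma 1, $f_{\mathrm{id}}:\mathcal F\to\mathbb R^{d_1}$ is odd and has no zero. Theorem 3 gives $d_1>s$. ∎

**Arbitrary edge functions.** Now the mean labels of the two clusters may coincide. We compare their label histograms and compress the difference with the following lemma, proved in the supplementary material.

**Lemma 5.** *Let $E\in\{\pm1\}^{M\times M}$ with $M\ge2$, and let $\Sigma=\{z:\|z\|_1=\|Ez\|_\infty=1\}$. There is a continuous odd map $\Sigma\to S^j$ with $j\le288\ln^2(3M)$.*

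Choose a grid $T$ of $M=(\lfloor\kappa\rfloor+1)^{d_1}$ points in $[-1,1]^{d_1}$ whose open $\ell_\infty$ balls of radius $1/\kappa$ cover the cube. Let $\rho=(\rho_t)_{t\in T}$ be a subordinate partition of unity. Put $E_{tt'}=1$ if $m(t,t')>0$, and $E_{tt'}=-1$ otherwise.

If $\rho_t(\phi_i)>0$ and $\rho_{t'}(\phi_j)>0$, then $|m(t,t')-m(\phi_i,\phi_j)|<1$. By the margin assumption, these two values have the same sign. Twins extend this to $i=j$.

For a pair $(A,B)$, let $\pi_A$ and $\pi_B$ be the averages of $\rho(\phi_i)$ over the two clusters. If $t\in\operatorname{supp}\pi_A$, then row $t$ of $E$ equals $1$ on $\operatorname{supp}\pi_A$ and $-1$ on $\operatorname{supp}\pi_B$. The supports are thus disjoint, and

$$\tfrac12f_\rho(A,B)=\tfrac12(\pi_A-\pi_B)\in\Sigma.$$

Lemma 5 gives an odd map $\mathcal F\to S^j$, and Theorem 3 forces $j\ge s$. Since $\ln(3M)\le4d_1\ln\kappa$, we obtain $d_1\ln\kappa\ge\sqrt s/68$. ∎

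### 4.4 Matching models

Let $\mathcal T$ be a maximal $\gamma/8$-separated set of *sites* in $[0,n]^d$, and put $M=|\mathcal T|=O_d(n^d)$. Write $\operatorname{clip}(t)=\min(1,\max(0,t))$, and define

$$\rho_v(x)=\operatorname{clip}(2-8\|x-v\|/\gamma),\qquad \mu_v(A)=\max_{x\in A}\rho_v(x).$$

For each $x$, some $\rho_v(x)$ equals $1$, and at most $5^d$ of them are positive. Different clusters have vectors $\mu(A)$ with disjoint supports.

Each support has size at most an integer $D'=O_d(n/\gamma)$. To see this, visit the cluster by a walk of length at most $2n$ and cut the walk into pieces of length at most $\gamma$. Only $O_d(1)$ sites lie within $\gamma/4$ of each piece.

We use a standard compression fact and a continuous quorum system. Both are proved in the supplementary material.

**Lemma 6.** *For $M\ge2$ and $k\ge1$, there is a $4k\times M$ matrix $L$, with entries of absolute value at most $4\sqrt{kM}$, such that $\|Lz\|_2\ge\|z\|_\infty/M$ for all $2k$-sparse $z$.*

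**Lemma 7.** *On the set of $k^2$-sparse vectors $\mu\in[0,1]^{\mathcal T}$, there are continuous maps $\mu\mapsto q^v(\mu)\in[0,1]^{\mathcal T}$, one for each $v\in\mathcal T$, such that:*

1. *$q^v(\mu)$ is $11k$-sparse and is supported in $\operatorname{supp}\mu$;*
2. *$\langle q^v(\mu),q^{v'}(\mu)\rangle\ge1/2$ whenever $\mu_v=\mu_{v'}=1$.*

**Upper bound in Theorem 1.** Apply Lemma 6 with $k=D'$, and give every point of $A$ the label $M L\mu(A)$. Different clusters have labels at distance at least $1$. So $1-2\|a-b\|^2$ solves the task with width $4D'$. ∎

**Upper bound in Theorem 2.** Apply Lemma 7 with $k=\lceil\sqrt{D'}\rceil$. For $x_i\in A$, take the coordinatewise maximum

$$R_i=\max_v\ \rho_v(x_i)\,q^v(\mu(A)).$$

This vector is $k'$-sparse, where $k'=11\cdot5^dk$. The quantity $4\langle R_i,R_j\rangle-1$ is at least $1$ within a cluster and equals $-1$ between clusters.

Apply Lemma 6 with $k'$, and set $\phi_i=LR_i/(4k'\sqrt{k'M})\in[-1,1]^{4k'}$. This linear map is injective on $k'$-sparse vectors. The Lipschitz constant of its inverse is polynomial in $k'$ and $M$. Hence $4\langle R_i,R_j\rangle-1$ is an $n^{O_d(1)}$-Lipschitz function of $(\phi_i,\phi_j)$. McShane's extension theorem extends it to the cube with the same constant. ∎

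## 5 Applications

### 5.1 Model variants and baselines

The following consequences hold for $d\ge3$ and fixed $\gamma$.

- **The S2G model of [1].** Suppose that $m$ is a ReLU MLP with $L$ layers, widths at most $W$ and weights bounded by $B\ge1$ in absolute value. Its Lipschitz constant is at most $(WB)^L$. With labels in the cube and unit margin, it needs $d_1L\log(WB)=\Omega(\sqrt n)$, however large $\phi$ is.
- **Distance and outer-product baselines.** The edge functions of SIAM-3 and GNN in [1] are bilinear. They need width $\Omega(n)$ even with a universal encoder.
- **The SVD construction.** A continuous equivariant factorization $G\approx UV^T$ with entrywise error below $1/2$ needs $\Omega(n)$ columns. Yet $G$ has rank at most $3$ on our hard inputs. So the number $n$ of columns in [1] cannot be replaced by any function of the rank.
- **Losses that separate cluster means**, as in [7]. If $d_1\le cn/\gamma$, then on some input two distinct clusters have exactly the same mean label.

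### 5.2 Discussion

Serviansky et al. complete the predicted connected components to cliques in a separate step, and they propose learning valid clusterings directly as future work. On our task, that separate step allows the identity encoder and a distance threshold to succeed. Our theorems measure the cost of removing it from model (1).

Repeated points are not essential for models with a uniform margin. Apply Theorem 3 with gap $3\gamma$ and shrink the pairs by one half. All small perturbations of the resulting inputs within the box remain in $K$. By continuity, a margin on inputs with distinct points then extends to the hard inputs.

The bounds are worst-case, and we have not optimized the constants. They say nothing about the sets of at most 14 particles used in [1].

## 6 Conclusion

We showed that equivariant clustering by pairwise edge prediction has bounded width in the plane and polynomial width in space. The required width is linear for distances and inner products, and about $\sqrt n$ for arbitrary well-conditioned edge networks. Two questions remain: closing the logarithmic gap in Theorem 2, and finding the sharp dependence on $d$.

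## Broader impact

This work is theoretical. Its practical message is that a label dimension validated on small or planar sets need not remain adequate for large three-dimensional point clouds.

# Supplementary material

## A1 Proofs

### Proof of Lemma 2

The idea is to run two lanes along a row of a grid. At each site, the sign of a linear form decides which cluster takes which lane. At most $N$ sites are undecided, and both clusters detour around them.

Let $\Lambda=\{0,\dots,2N\}\times\{0,\dots,N\}$ be the grid graph, with bottom row $R$. For $Z\subset\Lambda$, let $Z^+$ be the set of sites within $\ell_\infty$ distance $1$ of $Z$. Call a subset of $\Lambda$ *large* if it is connected in the grid and contains at least $N+1$ sites of $R$. Any two large sets intersect.

**Claim.** *If $|Z|\le N$, then $(R\cup Z^+)\setminus Z$ contains a large set.*

At least $N+1$ columns and at least one row avoid $Z$. So the bottom sites $v,v'$ of any two such columns are joined by a path $\pi$ avoiding $Z$. Let $\pi_0$ be the path between them in $R$.

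Adding edge sets modulo $2$, $\pi+\pi_0$ is a cycle, and hence the boundary of a set of unit squares of the grid. Split these squares into $\mathcal S_1$, those with a corner in $Z$, and $\mathcal S_2$, the others. Then

$$\pi_0+\partial\mathcal S_1=\pi+\partial\mathcal S_2.$$

The left side shows that all vertices of this edge set lie in $R\cup Z^+$. The right side shows that none lies in $Z$. Its only vertices of odd degree are $v$ and $v'$, so it connects them. This proves the claim.

**Weights on the grid.** Choose linear forms $\ell_v$ on $\mathbb R^{N+1}$, for $v\in\Lambda$, such that any $N+1$ of them are independent. By compactness, we can scale them so that for each $u\in S^N$, at most $N$ sites satisfy $|\ell_v(u)|<2$. Define

$$b_v=\begin{cases}1,&v\in R,\\ \max_{v'\in\{v\}^+}\operatorname{clip}(2-|\ell_{v'}(u)|),&v\notin R,\end{cases}$$

$$a_v=\min(b_v,|\ell_v(u)|),\qquad \nu_v=\max_{S\ni v,\ S\text{ large}}\ \min_{v'\in S}a_{v'}.$$

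These are continuous functions of $u$. The set $\{\nu\ge\tau\}$ is the union of the large sets contained in $\{a\ge\tau\}$, so it is connected. The claim, applied to $Z=\{v:|\ell_v(u)|<1\}$, shows that it is nonempty for $\tau=1$. Thus $\nu$ is a connected weight. Since $\nu\le b$, its support has at most $2N+1+9N\le12N$ sites.

**Two lanes.** Let $\Gamma_0$ have vertex set $\Lambda\times\{\pm1\}$. Join $(v,\varepsilon)$ to $(v',\varepsilon')$ whenever $v,v'$ are adjacent, for all signs. The maximum degree is at most $8$. Put

$$\omega^u(v,\varepsilon)=\min\big(\nu_v,\operatorname{clip}(\varepsilon\ell_v(u))\big).$$

Since $\nu_v\le|\ell_v(u)|$, this equals $\nu_v$ when $\varepsilon\ell_v(u)>0$, and $0$ otherwise. Its superlevel sets induce isomorphic copies of those of $\nu$. So $\omega^u$ is a connected weight, and its body is a union of at most $24N$ edges. The bodies for $u$ and $-u$ have no common vertex.

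**Drawing.** Place $(v,\varepsilon)$ at $(v,0)+o(v\bmod3,\varepsilon)$, where the 18 offsets $o\in[0,1/10]^3$ are chosen generically, independently of $N$.

Consider two edges with no common vertex. If their underlying grid edges have no common site, their drawings are at distance at least $1/2$. Otherwise their four endpoints use four different offsets. These endpoints are then not coplanar, so the two segments are disjoint. Up to translation by $3\mathbb Z^2$, there are finitely many cases of the second kind. Hence vertex-disjoint edges are at distance at least an absolute constant $\delta>0$.

Scale the drawing by $\gamma/\delta$ and subdivide each edge into $\lceil2\gamma/\delta\rceil$ equal pieces. Give each new vertex the smaller of the weights at the two ends of its original edge. The weights remain connected, and properties 1–3 hold. ∎

### Proof of Lemma 3

We use the theorem of Özaydin and Volovikov [13] in the following form. *Let $H$ be a nontrivial elementary abelian $2$-group, $E$ a finite $(N-1)$-connected free $H$-complex, and $U$ an $N$-dimensional real representation with no nonzero fixed vector. Then every continuous equivariant map $E\to U$ has a zero.*

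Take $E$ to be the join of $2s$ copies of $H$. It has dimension $N=2s-1$, it is $(N-1)$-connected, and $H$ permutes its simplices freely. Applying $\chi$ to each factor gives a map $u:E\to S^N$ with $u(ge)=\chi(g)u(e)$.

Subdivide $E$ barycentrically until every coordinate of $\omega^{\pm u(e)}$ varies by at most $1/4$ on each closed simplex $\sigma$. For $a\in H$, put

$$S_{\sigma,a}=\bigcup_{e\in\sigma}\{\omega^{\chi(a)u(e)}\ge3/4\}.$$

A vertex of weight $1$ at one point of $\sigma$ belongs to every set in this union. Hence $\Gamma[S_{\sigma,a}]$ is nonempty and connected. It increases with $\sigma$, and it lies in the core of $\omega^{\chi(a)u(e)}$ for every $e\in\sigma$. Also $S_{g\sigma,a}=S_{\sigma,a+g}$.

Let $J$ be the join of copies of $\Gamma$ indexed by $H$, with $H$ permuting the factors. Let $J_\sigma\subset J$ be the join of the graphs $\Gamma[S_{\sigma,a}]$. As a join of $s$ nonempty connected complexes, $J_\sigma$ is $(2s-2)$-connected. Since $\dim E=2s-1$, we can extend over one orbit of simplices at a time, in order of dimension. This gives an equivariant map $E\to J$ that takes each $\sigma$ into $J_\sigma$.

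Write this map in join coordinates as $\sum_a\lambda_a(e)z_a(e)$. On the open set where all $\lambda_a$ are positive, $y(e)=(u(e),(z_a(e))_a)$ is a continuous equivariant map to $Y$. Define

$$\Phi(e)=\Big(\big(\lambda_a(e)-1/s\big)_{a\in H},\ \big(\min_a\lambda_a(e)\big)f(y(e))\Big),$$

with second component $0$ outside that open set. Since $f$ is bounded, $\Phi$ is continuous.

The first component lies in the sum-zero subspace of $\mathbb R^H$. The second lies in $\mathbb R^s$, on which $H$ acts by $\chi$. Their direct sum has dimension $2s-1=N$ and no nonzero fixed vector. So $\Phi(e)=0$ for some $e$. At this point all $\lambda_a(e)=1/s$, and therefore $f(y(e))=0$. ∎

### Proof of Lemma 4

**States.** A *state* consists of masses $\mu_v\in\mathbb R$ with total $p$, and angles $\theta_{wv}=-\theta_{vw}\in\mathbb R/\mathbb Z$ for adjacent vertices $v,w$, such that

$$k_v=\mu_v-\sum_{w\sim v}\{\theta_{wv}\}$$

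is a nonnegative integer for every $v$. Here $\{\cdot\}\in[0,1)$ denotes the fractional part.

A multiset of $p$ points in $\Gamma$ determines a state, continuously. The mass $\mu_v$ is the sum of the barycentric $v$-coordinates of all points. The angle $\theta_{wv}$ is the sum, modulo $1$, of the $v$-coordinates of the points in the open edge $vw$.

Every state comes from exactly one multiset with at most one point in each open edge. This multiset has $k_v$ points at $v$, and it has the point $\{\theta_{wv}\}v+\{\theta_{vw}\}w$ on each edge with nonzero angle. Such multisets form a compact space, so this bijection is a homeomorphism. It therefore suffices to modify the state of $P(y)$ continuously.

**Rounds.** In one round, each vertex $v$ sends mass

$$\alpha_{vw}=\omega_w(\mu_v-8)_+/8$$

to each neighbor $w$. Simultaneously, we add $\alpha_{wv}-\alpha_{vw}$ to $\theta_{wv}$. This operation is continuous, preserves total mass, and keeps every $k_v$ integral.

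Call $v$ *full* if $\mu_v\ge8$. A full vertex sends at most $\mu_v-8$, so it stays full. Its degree is at most $8$, so it has $k_v>0$ and holds a point. A vertex that is not full sends nothing, and its $k_v$ does not decrease, because $\{\theta+\alpha\}\le\{\theta\}+\alpha$ for $\alpha\ge0$. Thus each round produces a state. Mass never leaves the body of $\omega$, so the corresponding points stay in the body.

**Filling the core.** Fix $y$. Let $\mu_v^t$ be the mass after $t$ rounds, and put $e_v=\sum_{t\ge0}(\mu_v^t-8)_+$. Since $p\ge9D$, some vertex has mass at least $9$ at each time. Hence $e_v=\infty$ for some $v$ in the body.

Any neighbor $w$ of this vertex with $\omega_w>0$ receives infinite total mass. It never holds more than $p$, and it sends at most $(\mu_w^t-8)_+$ per round. So $e_w=\infty$ as well. Since the body is connected, each of its vertices has mass greater than $8$ at some time.

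For each $v$, the open sets $\{y:\mu_v^t(y)>8\}$, $t\geq 0$, therefore cover the compact set $\{y:\omega_v^y\ge1/2\}$. Consequently there is a single $T$ such that, for every $y$, all core vertices are full after $T$ rounds. Let $Q(y)$ be the multiset at that time.

**Connectedness.** A vertex outside the core starts with no mass and receives mass only from neighbors that are already full. By induction on the time at which they become full, all full vertices are joined to the core through full vertices. Each holds a point, so these points form a connected multiset.

Any other point at a vertex is adjacent to a full vertex. A point inside an edge lies either on a core edge or on an edge across which mass was sent, and in both cases an endpoint is full. All drawn edges have length at most $1$, so the drawing of $Q(y)$ is connected. ∎

### Proof of Lemma 5

Put $\lambda=6\ln(3M)$, $r_v=(z_v^2+M^{-2})^{1/2}$ and $S=\sum_vr_v$. Then $\|z\|_1\le S\le\|z\|_1+1$.

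Let $\eta(t)=\int_0^t\operatorname{arsinh}(M\tau)\,d\tau$. This function is even and nonnegative, with $\eta''(z_v)=1/r_v$. For $|t|\le1$ it satisfies $\eta(t)\le|t|\ln(3M)$. Define the smooth even functions

$$g(z)=\ln\Big(\frac1M\sum_{i=1}^M\cosh\big(\lambda(Ez)_i\big)\Big),\qquad h(z)=\sum_v\eta(z_v)+\frac\lambda8S^2-g(z).$$

**The sublevel set.** We have $h(0)=\lambda/8>0$. Since $g\le\lambda S$, the inequality $h\le0$ implies $S\le8$. So $\{h\le0\}$ is compact and avoids the origin. On $\Sigma$ we have $S\le2$ and $g\ge\lambda-\ln(2M)$, which gives

$$h\le\ln(3M)+\lambda/2-\lambda+\ln(2M)<-1.$$

**The Hessian.** Let $\Delta=\operatorname{diag}(r_v)$. Since $S^2$ is convex,

$$\nabla^2h\succeq\Delta^{-1}-\nabla^2g.$$

The matrix $\nabla^2g$ is $\lambda^2$ times the covariance matrix of a distribution on the rows of $E$ and their negatives. It is therefore positive semidefinite, with diagonal entries at most $\lambda^2$.

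On $\{h\le0\}$, the trace of $\Delta^{1/2}(\nabla^2g)\Delta^{1/2}$ is at most $8\lambda^2$. So at most $j=\lfloor8\lambda^2\rfloor$ of its eigenvalues are at least $1$. It follows that $\nabla^2h$ has at most $j$ nonpositive eigenvalues on this set. By compactness, the same holds for every sufficiently $C^2$-close function.

**Morse theory.** On the manifold $(\mathbb R^M\setminus\{0\})/\pm$, choose a Morse function $\tilde h$ that is this close to $h$ on $\{h\le0\}$ and satisfies $|\tilde h-h|<1/4$ everywhere. Choose a regular value $b\in(-3/4,-1/4)$.

The set $\{\tilde h\le b\}$ is compact and contains $\Sigma/\pm$. All critical points in it have index at most $j$. It therefore has the homotopy type of a CW complex of dimension at most $j$ [20, §3]. By cellular approximation, the map to $\mathbb RP^\infty$ classifying its double cover is homotopic to a map into $\mathbb RP^j$. Lifting this map and restricting it gives an odd map $\Sigma\to S^j$. Finally, $8\lambda^2=288\ln^2(3M)$. ∎

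### Proof of Lemma 6

Take independent standard Gaussian entries. Fix one column and $\min(2k-1,M-1)$ others. The orthogonal complement of the span of the others has dimension at least $2k+1$. So the fixed column lies within distance $1/M$ of that span with probability at most $M^{-(2k+1)}$.

There are at most $M^{2k}$ such choices, so with probability at least $1/2$ none of these events occurs. In that case, isolating a largest coordinate of a $2k$-sparse vector $z$ gives $\|Lz\|_2\ge\|z\|_\infty/M$.

By Markov's inequality, the squared entries sum to at most $16kM$ with probability at least $3/4$. Both properties therefore hold for some $L$. ∎

### Proof of Lemma 7

We divide the occupied sites into about $k$ groups. Each site selects its own group and a representative of every group. A change of representative must be gradual, so a site may have to select many of them at once. We arrange that only $O(k)$ sites are overloaded in this way, and every site selects all the overloaded ones.

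**Groups.** Order $\mathcal T$. For $r\in\mathcal T$ and $j=0,\dots,k$, put

$$t_r=\frac1k\sum_{r'\le r}\operatorname{clip}(2\mu_{r'})\in[0,k],\qquad g_{jr}=\min\big(\operatorname{clip}(2\mu_r-1),\operatorname{clip}(2-2|t_r-j|)\big).$$

Sites with $\mu_r>1/2$ have values $t_r$ at least $1/k$ apart. So for each $j$, at most $2k$ of the $g_{jr}$ are positive. For each $r$, at most two are positive. If $\mu_r=1$, then $g_{jr}=1$ for some $j$.

**Loads.** Assign pairwise disjoint open intervals $I_v\subset(1/2,1)$ to the sites. Choose continuous functions $\sigma_v,\tau_v:[0,1]\to[0,1]$ such that:

- $\sigma_v=0$ to the left of $I_v$, and $\sigma_v=1$ to its right;
- $\tau_v=0$ outside $I_v$, and $\tau_v=1$ wherever $0<\sigma_v<1$.

Define the load $\lambda_v=\sum_{j,r}\tau_v(g_{jr})$. The intervals are disjoint and at most $2k^2$ of the $g_{jr}$ are positive, so $\sum_v\lambda_v\le2k^2$. Also put

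$$\delta^v_{jr}=\Big(\sigma_v(g_{jr})-\max_{r'<r}\sigma_v(g_{jr'})\Big)_+,$$

where an empty maximum is $0$. These increments telescope: $\sum_r\delta^v_{jr}=\max_r\sigma_v(g_{jr})$.

**The vectors.** Let $q^v_r$ be the largest of the three numbers

$$\max_j\min(g_{jv},g_{jr}),\qquad \min\big(\mu_r,\operatorname{clip}(\lambda_r-k)\big),\qquad \operatorname{clip}(k+2-\lambda_v)\max_j\delta^v_{jr}.$$

All three are continuous in $\mu$ and vanish when $\mu_r=0$.

The first is positive for at most $4k$ sites $r$, and the second for at most $2k$. The third vanishes unless $\lambda_v<k+2$. Moreover, $\delta^v_{jr}>0$ requires either that $0<\sigma_v(g_{jr})<1$, or that $r$ is the first site with $\sigma_v(g_{jr})=1$. So the third is positive for at most $\lambda_v+k+1\le2k+3$ sites. The total is at most $8k+3\le11k$.

**Inner products.** Suppose that $\mu_v=\mu_{v'}=1$. If $\lambda_v\ge k+1$, the second number gives $q^v_v=q^{v'}_v=1$, and we are done.

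Otherwise $\operatorname{clip}(k+2-\lambda_v)=1$. Choose $j$ with $g_{jv'}=1$, so that $\sum_r\delta^v_{jr}=1$. Wherever $\delta^v_{jr}>0$, we have $q^{v'}_r\ge g_{jr}>1/2$. Therefore

$$\langle q^v,q^{v'}\rangle\ge\tfrac12\sum_r\delta^v_{jr}=\tfrac12. \qquad ∎$$
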